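# Learning-based Support Estimation without Accurate Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the support size of a distribution within $\pm\varepsilon n$, when nonzero probabilities are at least $1/n$, takes $\Theta(n/\log n)$ samples for constant $\varepsilon$. Eden et al. (2021) reduced this to $n^{1-\Theta(1/\log(1/\varepsilon))}$ using a predictor that is accurate to a constant factor on every element. We show that a polynomial saving does not require an accurate predictor.

Suppose each prediction is the true probability times a persistent error, and the errors are independent draws from an unknown law on $[1/b,b]$. For constant $b\ge2$ the sample complexity is $\Theta(\sqrt n/\varepsilon)$. For $b=n^\beta$ with any fixed $\beta\ge 2$, so that the errors may exceed the entire range of the probabilities, it is
$$n^{1-\Theta\left((\log\beta)^{-2/3}\right)},$$
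and the exponent does not degrade with $\varepsilon$. A polynomial saving survives an additional worst-case constant-factor error.

Entropy behaves differently. It can be estimated, together with the whole histogram, from $n^{1/2+o(1)}$ samples if $\log b=o(\sqrt{\log n/\log\log n})$. Once $\log b$ reaches that order, it requires $n^{1-o(1)}$ samples.

## 1 Introduction

How many distinct elements does a large data set contain? Ecologists ask this about species and database systems ask it about keys, and both usually have only a random sample to work with. In the standard formulation, the samples come from a distribution $\mathcal P$ on $[n]$ whose nonzero probabilities $p_i$ are at least $1/n$, and the support size $S$ is wanted within $\pm\varepsilon n$. For constant $\varepsilon$, $\Theta(n/\log n)$ samples are necessary and sufficient (Valiant & Valiant, 2011; Wu & Yang, 2019). This is barely better than reading the data.

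Eden et al. (2021) obtained a polynomial improvement from a learned predictor $\Pi$ with $\Pi(i)\le p_i\le b\,\Pi(i)$ for a constant $b$. Their bound $n^{1-\Theta(1/\log(1/\varepsilon))}$ is tight under that promise, but its exponent tends to $1$ as $\varepsilon$ shrinks. They also observed that their own predictors violate the promise, and raised the question of which other error models might be appropriate. The alternative they examined, a total variation bound, is useless unless it is comparable to $\varepsilon$.

It is therefore natural to ask how wrong a predictor can be and still help. In the worst case, a factor-$n$ guarantee says nothing, because a constant predictor meets it. We show that the obstacle is the correlation of the errors with the frequencies. Errors that are unrelated to the frequencies can be polynomially large, even when nothing else is known about them.

**Our results.** We study predictors of the form $\Pi(i)=p_iZ_i$, where the $Z_i\in[1/b,b]$ are i.i.d. from an unknown law. Each element has one error, so repeated queries do not help. The law may be biased, so averaging $1/\Pi(i)$ does not help either. The resulting sample complexities, for sufficiently small constant $\varepsilon$ and $b\geq 2$, are as follows.

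| Error range | Support size | Entropy and histogram |
|---|---|---|
| $b$ constant | $\Theta(\sqrt n/\varepsilon)$ | $n^{1/2+o(1)}$ |
| $\log b=o(\sqrt{\log n/\log\log n})$ | $n^{1/2+o(1)}$ | $n^{1/2+o(1)}$ |
| $\log b=\Omega(\sqrt{\log n/\log\log n})$ and $b=n^{o(1)}$ | $n^{1/2+o(1)}$ | $n^{1-o(1)}$ |
| $b=n^\beta$, $\beta\ge2$ fixed | $n^{1-\Theta((\log\beta)^{-2/3})}$ | $n^{1-o(1)}$ |

The last row is our main result (Theorems 2 and 3). Its upper bound even achieves polynomially small $\varepsilon$.

Theorem 4 allows an arbitrary constant-factor error in addition to the random one. Thus the polynomial saving of Eden et al. holds under a much weaker hypothesis than theirs.

The third row separates support size from entropy almost quadratically, although the two have the same complexity without predictions.

### 1.1 Related work

**Estimating support size.** Chao (1984) gave a classical lower estimate based on the elements seen once and twice, and our first algorithm is a weighted form of it. Böhning et al. (2013) added covariates to Chao's estimator through a parametric model. Raskhodnikova et al. (2009) proved lower bounds by moment matching. Ours must also match the predictions, using a different error law in each of the two instances.

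**Learning-based algorithms.** Learned frequency predictors were introduced by Hsu et al. (2019). Exact or nearly exact probabilities reduce support estimation to $O(1/\varepsilon^2)$ samples (Canonne & Rubinfeld, 2014; Onak & Sun, 2018). Eden et al. (2022) found exponents $1-1/k$ for sum estimation under worst-case pointwise errors.

Weights that are exact up to one unknown constant are the special case of our model in which $Z_i$ is deterministic. They have been studied by Motwani et al. (2007), Katzir et al. (2011) and Beretta & Tětek (2022). The use of collisions to find that constant, and the rate $\sqrt n/\varepsilon$, come from this line of work.

**Distribution property testing.** Aliakbarpour et al. (2024; 2026) test identity, closeness and independence with a predictor whose error is measured in total variation. The first of these papers remarks that the methods of Eden et al. (2021) appear specific to support size. Theorem 5 covers, in our model, all properties that are Lipschitz in the relative earthmover distance of Valiant & Valiant (2011).

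**Deconvolution.** Unknown noise can be removed when there are repeated or multivariate measurements (Kotlarski, 1967; Gassiat et al., 2020). We have one measurement per element, and sample multiplicities supply the missing information. Cancelling an unknown factor by cross-multiplication is a standard device in blind channel identification (Xu et al., 1995).

## 2 Learning-Based Algorithms

### 2.1 Preliminaries

**Problem setting and notation.** A predictor is *$b$-noisy* if $\Pi(i)=p_iZ_i$, where the $Z_i$ are i.i.d. in $[1/b,b]$ and independent of the samples. Their law is unknown and may depend on $n$ and $\mathcal P$. The algorithm knows $n$ and $b$, and sees $\Pi(i)$ only for sampled $i$. Success probabilities are over both the errors and the samples. Asymptotic statements are for $n\to\infty$, uniformly over $\mathcal P$ and the error law. Sums over $i$ range over the support.

Write $\ell=\ln n$ and $B=\ln b$. The *transform* of a measure $\mu$ on $\mathbb R$ is $\hat\mu(s)=\int e^{sx}d\mu(x)$. Let $\nu$ be the law of $\ln Z_i$, and let $V(s)=\hat\nu(s)=\mathbb E Z_i^s$.

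Our algorithms draw $\mathrm{Poi}(N)$ samples. The counts $N_i$ are then independent Poisson variables with means $\lambda_i=Np_i$. Let $S_{\rm obs}$ be the number of distinct elements seen, and $f_j$ the number seen exactly $j$ times. Define
$$M(s)=\sum_i e^{-\lambda_i}\lambda_i^s,\qquad F_j(s)=j!\sum_{i:N_i=j}(N\Pi(i))^s .$$
Then $\mathbb E S_{\rm obs}=S-M(0)$ and $\mathrm{Var}\,S_{\rm obs}\le M(0)$, so the task is to estimate $M(0)$. Independence gives the basic identity
$$\mathbb E F_j(s)=V(s)\,M(j+s).\tag{1}$$

**The Chao (1984) estimator.** Chao estimates $M(0)$ by $f_1^2/(2f_2)$, the empirical version of $M(1)^2/M(2)$. By Cauchy–Schwarz, that ratio is smaller than $M(0)$ unless $\mathcal P$ is uniform on its support. In contrast, (1) gives the exact relation
$$M(0)=\mathbb E f_1\cdot \frac{\mathbb EF_1(-1)}{\mathbb EF_2(-1)},$$
in which the unknown factor $V(-1)$ cancels.

### 2.2 Our Algorithms

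> **Algorithm 1: Weighted Chao estimator**
>
> 1. Draw $\mathrm{Poi}(N)$ samples. For $j=1,2$, let $W_j=\sum_{i:N_i=j}1/\Pi(i)$.
> 2. Return $\tilde S=S_{\rm obs}+f_1\cdot\min\{W_1/(2W_2),\ n/N\}$, taking the minimum to be $n/N$ if $W_2=0$.

**Theorem 1.** *Suppose the variables $p_i/\Pi(i)$ are pairwise independent and independent of the samples. Suppose they have a common unknown mean $r$ and second moments at most $vr^2$. Then, with $N=O(\sqrt{vn}/\varepsilon)$, Algorithm 1 satisfies $|\tilde S-S|\le\varepsilon\sqrt{nS}$ with probability at least $9/10$. For a $b$-noisy predictor one can take $v=b^2$.*

For large $b$, the sums $W_j$ are dominated by rare errors and this estimator fails. When $b=n^\beta$, we can rely on (1) only for $|s|\lesssim1/\beta$. The next algorithm cancels $V(s)$ at those points, and its analysis extrapolates to $s=-1$. Here $c>0$ is a small absolute constant.

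> **Algorithm 2: Support estimation with polynomially large errors**
>
> Set $\theta=c(\ln\beta)^{-2/3}$, $N=n^{1-\theta}$, $J=\lfloor 1/(100\theta)\rfloor$, $K=\lceil100\theta^{3/2}\ell\rceil$ and $R=\lceil\beta\ell\rceil$.
>
> 1. Draw $\mathrm{Poi}(N)$ samples. Compute $F_j(s)$ for $1\le j\le J$ and $s\in\{0,-1/R,\dots,-K/R\}$.
> 2. Find a nonnegative measure $\tilde\mu$ on $[n^{-\theta},n^\theta]$, of mass at most $n$, whose moments $\tilde M(r)=\int\lambda^r d\tilde\mu(\lambda)$ satisfy, for all these $j$ and $s$,
> $$|\tilde M(j)-F_j(0)|\le n^{0.6},\qquad |F_1(s)\tilde M(j+s)-F_j(s)\tilde M(1+s)|\le n^{1.6}.$$
> 3. Return $\tilde S=S_{\rm obs}+\tilde M(0)$, or $S_{\rm obs}$ if there is no such measure.

Step 2 is a linear program with $O(\log n)$ constraints.

**Theorem 2.** *Fix $\beta\ge2$ and let $\theta=c(\ln\beta)^{-2/3}$. Given an $n^\beta$-noisy predictor, Algorithm 2 uses $O(n^{1-\theta})$ samples and satisfies $|\tilde S-S|\le n^{1-\theta^2}$, with probability $1-o(1)$.*

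Both bounds have matching lower bounds.

**Theorem 3.** *Consider an algorithm that estimates $S$ within $\pm\varepsilon n$ with probability $9/10$, for every $\mathcal P$ and every $b$-noisy predictor.*

*(a) If $b\ge2$ and $n^{-1/2}\le\varepsilon\le1/10$, it needs $\Omega(\sqrt n/\varepsilon)$ samples.*

*(b) There are absolute constants $\varepsilon_0,C>0$ such that, if $\varepsilon\le\varepsilon_0$ and $b=n^\beta$ for a fixed $\beta\ge2$, it needs $n^{1-C(\ln\beta)^{-2/3}}$ samples for large $n$.*

**The exponent 2/3.** With $n^{1-\theta}$ samples, about $1/\theta$ multiplicities can be used. The second differences of $\ln M(j)$ over these multiplicities sum to $O(\theta\ell)$, so one of them is $O(\theta^2\ell)$. Working at that multiplicity costs a factor $e^{O(\theta^2\ell)}$.

The noise permits extrapolation with degree $K\approx\ell/\ln\beta$, and Chebyshev polynomials of that degree gain a factor $e^{-\Omega(K^2/(\theta\ell))}$. The gain exceeds the cost when $\theta^3\lesssim1/\ln^2\beta$. The lower bound makes both steps tight at once.

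### 2.3 Assumptions on the Predictor's Errors

The errors of a trained predictor need not be exactly independent of the frequencies. A polynomial saving remains if they also have an arbitrary bounded component.

**Theorem 4.** *For all constants $\Gamma\geq 1$, $\beta\ge1$ and $\varepsilon>0$ there is $\theta>0$ with the following property. Suppose $\Pi(i)=q_iZ_i$, where the $q_i\in[p_i,\Gamma p_i]$ are arbitrary fixed numbers and the $Z_i$ are i.i.d. from an unknown law on $[n^{-\beta},n^\beta]$. Then $O(n^{1-\theta})$ samples suffice to estimate $S$ within $\pm\varepsilon n$ with probability $1-o(1)$.*

The model of Eden et al. (2021) is the case $Z_i\equiv1/\Gamma$. By their lower bound, $\theta$ must depend on $\varepsilon$ here.

### 2.4 Entropy and Other Symmetric Properties

Let $\mu_{\mathcal P}$ be the law of $\ln p_i$ for $i\sim\mathcal P$. The Wasserstein-1 distance $d_W$ between such laws is the relative earthmover distance. Learning $\mu_{\mathcal P}$ in $d_W$ estimates $\sum_ip_i\phi(\ln p_i)$ for all Lipschitz $\phi$ simultaneously. This includes the entropy and the distance to uniformity.

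**Theorem 5.** *Suppose the predictor is $b$-noisy.*

*(a) Let $\ln b=o(\sqrt{\ell/\ln\ell})$. For every fixed $\kappa>0$, $O(n^{1/2+\kappa})$ samples suffice to learn $\mu_{\mathcal P}$ within $o(1)$ in $d_W$, with probability $1-o(1)$. This holds for all distributions on $[n]$, with no promise on the minimum mass.*

*(b) For every $\gamma>0$ there is $\varepsilon>0$ such that, if $\ln b\ge\gamma\sqrt{\ell/\ln\ell}$, estimating the entropy within $\pm\varepsilon$ with probability $9/10$ needs $n^{1-o(1)}$ samples.*

The reason for the difference from support size is visible in (1). Let $U$ have period $1$ and satisfy $U(0)=1$. Multiplying $M$ by $U$ and dividing $V$ by $U$ preserves (1) and $M(0)$. However, it can change the derivative of $M$ at $1$, which governs the entropy. Theorem 5 identifies the error range at which this ambiguity can be realized.

All proofs are in Appendix A. Theorems 2, 4 and 5 are asymptotic, and we make no claim about their practical performance. Theorems 4 and 5 concern sample complexity only.

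## Appendix A. Omitted Proofs

### A.1 Analysis of the Upper Bounds

**Proof of Theorem 1.** Put $u=M(0)$, $m=M(1)$, $\rho=\max\{1,n/N\}$ and $E=\rho\sqrt{vu}$. Since $\lambda_i\ge N/n$, we have $m\ge(N/n)u$ and $u\le Se^{-N/n}$. The second inequality gives $E\le(n/N)\sqrt{vS}$. It therefore suffices to show that the error is $O(E)$.

Let $X_1=W_1/(rN)$ and $X_2=2W_2/(rN)$. Bounding the variance of each summand by its second moment gives
$$\mathbb EX_1=u,\qquad \mathbb EX_2=\mathbb Ef_1=m,$$
$$\mathrm{Var}X_1\le v\rho u,\qquad \mathrm{Var}X_2\le2vu,\qquad \mathrm{Var}f_1\le m.$$
Also $|S_{\rm obs}-(S-u)|\le20E$, except with probability $1/400$. Write $\tilde u=\tilde S-S_{\rm obs}=f_1\min\{X_1/X_2,n/N\}$ and $\delta=E/u$.

Suppose first that $\delta\le1/100$. Each of $X_1,X_2,f_1$ has variance at most $2\delta^2$ times its squared mean. So, except with probability $6/400$, all three are within a factor $1\pm20\delta$ of their means. Then $f_1X_1/X_2=(1+O(\delta))u$ and $(n/N)f_1\ge(1-20\delta)u$. Hence $|\tilde u-u|=O(E)$.

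Now suppose that $\delta>1/100$. Then $u=O(E)$, and we only need $\tilde u=O(E)$. Except with probability $2/50$, we have $f_1\le50m$ and $X_1\le50u$. If $m\le20\sqrt{vu}$, then $\tilde u\le(n/N)f_1=O(E)$. Otherwise $X_2\ge m/2$ except with probability $1/50$, and then $\tilde u\le5000u$.

Finally, if $Z\in[1/b,b]$, then $\mathbb EZ^{-2}\le b\,\mathbb EZ^{-1}\le b^2(\mathbb EZ^{-1})^2$. ∎

For Theorem 2 we use a lazy-walk version of the approximation of monomials due to Newman & Rivlin (1976); see also Sachdeva & Vishnoi (2014).

**Lemma A.1.** *Let $1\le K\le m\le R$, with $K$ and $R$ integers. There is a polynomial $P(y)=\sum_{k=0}^Kc_ky^k$ with $\sum_k|c_k|\le(5R/m)^K$ and*
$$|y^R-P(y)|\le2e^{-K^2/(4m)}+y^{2R}\qquad\text{for all }y\ge e^{-2m/R}.$$

*Proof.* Put $q=m/R$ and write $y=1-q+qz$. Let $X$ be a sum of $R$ independent steps, each equal to $0$ with probability $1-q$ and to a uniform sign otherwise. Let $T_k$ be the Chebyshev polynomials. Substituting $z=\cos\phi$ verifies the polynomial identity $y^R=\mathbb E\,T_{|X|}(z)$. Define $P=\mathbb E[T_{|X|}(z)\mathbf 1_{|X|\le K}]$.

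If $e^{-2m/R}\le y\le1$, then $|z|\le1$, so the error is at most $\Pr[|X|>K]$. This is at most $2e^{-K^2/(4m)}$, because $\mathbb Ee^{tX}\le e^{mt^2}$ for $|t|\le1$. If $y>1$, every $T_k(z)$ is positive, so the error is at most $y^R\le y^{2R}$.

As a polynomial in $y$, $z$ has absolute coefficient sum at most $2/q$. The recurrence $T_{k+1}=2zT_k-T_{k-1}$ bounds that sum for $T_k(z)$ by $(5/q)^k$. ∎

**Proof of Theorem 2.** Choose $c$ so that, for all $\beta\ge2$,
$$\theta\le10^{-4}\qquad\text{and}\qquad100\,\theta^{3/2}\ln(2\beta/\theta)\le0.05.$$
Remove from $M$ the terms with $\lambda_i>n^\theta$, which contribute $n^{-\omega(1)}$ in total. Now $M$, like $\tilde M$, is the moment function of a measure $\mu$ on $[n^{-\theta},n^\theta]$ of mass at most $n$. In particular, $M(r),\tilde M(r)\le n^{1.01}$ for $|r|\le J$.

*Cancelling the noise.* We have $|\ln(N\Pi(i))|\le(\beta+1)\ell$. So at each point $s=-k/R$ used by the algorithm, $(N\Pi(i))^s$ and $V(s)$ lie in $[n^{-0.01},n^{0.01}]$. By (1) and Chebyshev's inequality, with probability $1-o(1)$,
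$$|F_j(s)-V(s)M(j+s)|\le n^{0.55}$$
for all these $j,s$, and also $|S_{\rm obs}-S+M(0)|\le n^{0.55}$. Assume these bounds hold. Then $\mu$ is feasible. Moreover, any feasible $\tilde\mu$ satisfies $|M(j)-\tilde M(j)|\le2n^{0.6}$ for $1\le j\le J$, and the functions
$$G_j(s)=M(1+s)\tilde M(j+s)-\tilde M(1+s)M(j+s)$$
satisfy
$$|G_j(-k/R)|\le n^{1.62}\qquad(0\le k\le K).\tag2$$

*Choosing a multiplicity.* If $M(0)$ and $\tilde M(0)$ are both at most $n^{0.99}$, we are done. Otherwise, for each $1\le j\le J$, one of $M(j),\tilde M(j)$ is at least $n^{0.98}$. So both are at least $n^{0.97}$, and their ratio is $1+o(1)$. Next,
$$\prod_{j=3}^J\frac{M(j)M(j-2)}{M(j-1)^2}=\frac{M(J)}{M(J-1)}\cdot\frac{M(1)}{M(2)}\le n^{2\theta}.$$
Since $J-2\ge1/(200\theta)$, some factor is at most $n^{400\theta^2}$. Fix that $j$.

Let $G=G_j$, and let $G^+$ be the same expression with a plus sign. Then $G(s)=\int w^sd\xi(w)$ and $G^+(s)=\int w^sd\xi^+(w)$ for measures $|\xi|\le\xi^+$ on $[n^{-2\theta},n^{2\theta}]$. Using $M(1)\le n^{1-\theta}$ and $M(-1),\tilde M(-1)\le n^{1+\theta}$, we get
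$$G^+(0)\,G^+(-2)\le5n^2M(j)M(j-2)\le5n^{2+400\theta^2}M(j-1)^2.\tag3$$

*Extrapolating.* Apply Lemma A.1 with $m=3\theta\ell$. Then $\sum|c_k|\le n^{0.06}$, and $\delta:=2e^{-K^2/(4m)}$ lies in $[n^{-\theta},2n^{-800\theta^2}]$. Put
$$w_0=\sqrt{\delta\,G^+(0)/G^+(-2)}\in[n^{-3\theta},n^{2\theta}].$$
On the support of $\xi^+$ we have $w/w_0\le e^{2m}$, so the lemma applies to $y=(w_0/w)^{1/R}$. Integrating against $\xi$ gives
$$w_0|G(-1)|\le\sum_k|c_k|\,w_0^{k/R}\,|G(-k/R)|+\delta G^+(0)+w_0^2G^+(-2).$$
By (2) and (3),
$$|G(-1)|\le n^{1.7}+2\sqrt{\delta\, G^+(0)G^+(-2)}\le n^{1.7}+7n^{1-200\theta^2}M(j-1).$$
On the other hand, $G(-1)=(M(0)-\tilde M(0))M(j-1)+O(n^{1.6})$. Therefore $|M(0)-\tilde M(0)|\le7n^{1-200\theta^2}+O(n^{0.73})$, which proves the theorem. ∎

*Remark.* Rounding $\mu$ to a geometric grid of ratio $1+n^{-0.45}$ keeps it feasible. So the linear program needs only $n^{0.45+o(1)}$ variables.

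### A.2 Analysis of the Lower Bounds

**Proof of Theorem 3(a).** This is the standard argument for estimating the size of a set. Let $k=\lceil3\varepsilon n\rceil$. Compare the uniform distribution on $[n]$, with $Z_i\equiv1$, against the uniform distribution on a random subset of size $n-k$, with $Z_i\equiv1-k/n$. In both cases every prediction equals $1/n$.

Let $H$ be the size of the intersection of two independent random $k$-subsets of $[n]$, and let $t=Nn/(n-k)^2$. For $N$ samples and $t\le1$, the $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{n(H-k^2/n)}{(n-k)^2}\Big)^N\le\mathbb Ee^{t(H-\mathbb EH)}\le e^{t^2k^2/n}.$$
The last step uses the fact that the hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963). The divergence is small when $N$ is a small multiple of $\sqrt n/\varepsilon$. ∎

The remaining lower bounds rest on two lemmas. Fix $\theta\in(0,1/2]$, and now put
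$$N=n^{1-\theta},\qquad J=\lceil4/\theta\rceil,\qquad\lambda(x)=n^{-\theta}e^x.$$

**Lemma A.2.** *Let $B=O(\ell)$. For $a\in\{0,1\}$, let $\mu_a,\nu_a$ be probability measures on $\mathbb R$ such that:*

1. *$\mu_a$ has mass at most $n^{-6}$ outside $[0,\theta\ell/2]$, and $\nu_a$ has mass at most $n^{-6}$ outside $[1-B,B-1]$;*
2. *$\int\lambda^{2J}d\mu_a\le1$;*
3. *for each integer $0\le j\le J$,*
$$n^{-\theta j}\int_{\mathbb R}\big|\hat\mu_0(j+\mathrm it)\hat\nu_0(\mathrm it)-\hat\mu_1(j+\mathrm it)\hat\nu_1(\mathrm it)\big|\,dt\le n^{-3}.$$

*Then there are two random instances with $b$-noisy predictors for which the laws of $\lfloor N/4\rfloor$ samples, with their predictions, are $o(1)$ apart in total variation. With probability $1-o(1)$, instance $a$ has support size $\frac n2\int e^{-x}d\bar\mu_a+o(n)$ and entropy $\ln\frac n2-\int x\,d\bar\mu_a+o(1)$. Here a bar denotes conditioning on the interval in condition 1.*

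*Proof.* For $j\le J$, conditions 1 and 2 and Cauchy–Schwarz show that conditioning changes $(\lambda^j\mu_a)*\nu_a$ by $O(n^{-3})$ in variation. By condition 3 and Fourier inversion, the difference of the two unconditioned measures has density at most $n^{-3}$ in absolute value. The conditioned measures live on an interval of length $O(\ell)$. For $j>J$, they have mass at most $n^{-\theta j/2}\le n^{-2}$. Hence, uniformly in $j\ge0$,
$$\|(\lambda^j\bar\mu_0)*\bar\nu_0-(\lambda^j\bar\mu_1)*\bar\nu_1\|_1=O(n^{-2}).\tag4$$

Draw a Poisson process with intensity $\frac n2e^{-x}e^{\lambda(x)}d\bar\mu_a(x)$. Give each point $x$ a weight $q=e^x/n$, a prediction $qe^W$ with $W\sim\bar\nu_a$, and a count distributed as $\mathrm{Poi}(Nq)$, all independently.

Among the points with count $j+1$, the values $x+W$ form a Poisson process with intensity $\frac{N}{2(j+1)!}(\lambda^j\bar\mu_a)*\bar\nu_a$. These processes are independent over $j$. By (4), the total difference between the intensities for $a=0$ and $a=1$ is $o(1)$. So the observed counts and predictions can be coupled to agree with probability $1-o(1)$.

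Let $\Sigma$ be the sum of the weights. All weights are at most $n^{\theta/2-1}$, and $\lambda\le n^{-\theta/2}$. Chebyshev's inequality therefore gives, with probability $1-o(1)$,
$$\Sigma=\tfrac12+n^{-\Omega(1)},\qquad\sum qx=\tfrac12\int x\,d\bar\mu_a+n^{-\Omega(1)},$$
and the number of points is as claimed.

On this event, set $p=q/\Sigma\ge1/n$ and give the points distinct random labels in $[n]$. Off this event, use any fixed instance. Given the points, the errors $\Sigma e^W$ are i.i.d. in $[1/b,b]$. The entropy is $\ln(n\Sigma)-\sum qx/\Sigma$, as claimed. Finally, the counted items in random order are $\mathrm{Poi}(N\Sigma)$ independent samples from $p$, and there are at least $N/4$ of them with probability $1-o(1)$. ∎

**Lemma A.3.** *Let $\varphi$ be a Gaussian density of variance $\varsigma^2$. Let $U$ be entire and real on $\mathbb R$, with $U(0)=1$ and*
$$|U(\sigma+\mathrm it)-1|\le\tfrac13e^{\varsigma^2t^2/4}\qquad\text{for all real }\sigma,t.$$
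*Then $U\hat\varphi$ is the transform of a probability density lying between $\varphi/2$ and $3\varphi/2$.*

*Proof.* Define $f(x)=\frac1{2\pi}\int(U(s)-1)\hat\varphi(s)e^{-sx}dt$, where $s=\sigma+\mathrm it$. This function is real, and by Cauchy's theorem it does not depend on $\sigma$. If $y$ is the mean of $\varphi$, take $\sigma=(x-y)/\varsigma^2$. Then
$$|f(x)|\le\frac{e^{-(x-y)^2/(2\varsigma^2)}}{6\pi}\int e^{-\varsigma^2t^2/4}dt=\frac{\sqrt2}3\,\varphi(x).$$
Fourier inversion gives $\hat f=(U-1)\hat\varphi$, so $\varphi+f$ is the required density. ∎

Let $g$ be the Gaussian density with mean $x_0=\theta\ell/4$ and variance $\tau^2=\theta^2\ell/250$. It has mass at most $2n^{-7}$ outside $[0,\theta\ell/2]$. It also satisfies $\hat g(-1)=o(1)$ and
$$\int\lambda^{2J}g=e^{2J(x_0+J\tau^2-\theta\ell)}=o(1).$$

**Proof of Theorem 3(b).** We first build a periodic function $U$ that imitates a partial shift near $s=0$. The light elements are then actually shifted, which changes the support size. The heavy elements are perturbed by $U$, and they also absorb the discrepancy that the light elements create at higher multiplicities.

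Let $c_1>0$ be a sufficiently small absolute constant, and let $\theta=(12/(c_1\ln\beta))^{2/3}$. If $\theta>1/2$, part (a) suffices. So assume $\theta\le1/2$, which forces $\beta\ge256$. Put
$$\Delta=x_0/2,\qquad D=\lfloor\tau^2/44\rfloor,\qquad K=\lfloor c_1\theta^{3/2}\ell\rfloor .$$

*Step 1: a periodic function.* Define
$$U_1(s)=e^s\Big(1-c_D\int_0^se^{-z}\sin^{2D}(\pi z)\,dz\Big),$$
where $c_D=O(\sqrt D)$ is chosen so that $U_1(1)=1$. The difference $U_1(s+1)-U_1(s)$ solves $y'=y$ with $y(0)=0$. So $U_1$ has period $1$.

On $[0,1]$ we have $0\le U_1\le e$. Integrate vertically from there, using $|\sin\pi(\sigma+\mathrm it)|\le e^{\pi^2t^2/2}$. This gives
$$|U_1(\sigma+\mathrm it)-1|\le e+1+c_D|t|e^{\pi^2Dt^2}\le C_1e^{11Dt^2}$$
for an absolute constant $C_1\ge1$. Put $\eta=1/(4C_1)$ and $U=1+\eta(U_1-1)$. Then
$$|U(\sigma+\mathrm it)-1|\le\tfrac14e^{\tau^2t^2/4},\qquad U(s)=1-\eta+\eta e^s+\sum_{k>2D}u_ks^k.\tag5$$
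For $|z|\le1/4$ we have $|\sin\pi z|<0.9$. So for large $n$ the last sum is bounded by $1$ on $|s|\le1/4$, and therefore $|u_k|\le4^k$.

*Step 2: the light elements.* Let $\omega$ be the uniform law on $[0,\Delta]$, and let $\alpha_0=(\delta_0+\omega)/2$. For polynomials $P$ of degree less than $K$, define
$$\Lambda(P)=\sum_{k>2D}u_k\int P^{(k)}d\alpha_0.$$
V. Markov's inequality gives $\|P^{(k)}\|\le(2K^2/\Delta)^k\|P\|/k!$ in the supremum norm on $[0,\Delta]$. For small $c_1$ we have $D\ge8eK^2/\Delta$, so
$$|\Lambda(P)|\le\|P\|\sum_{k>2D}\Big(\frac{8eK^2}{\Delta k}\Big)^k\le4^{-D}\|P\|.$$

Let $L_k$ be the Legendre polynomials on $[0,\Delta]$, normalized by $\|L_k\|=1$. Put $f=\sum_{k<K}(2k+1)\Lambda(L_k)L_k$. Then $\int Pf\,d\omega=\Lambda(P)$ and $\|f\|\le K^24^{-D}=o(1)$. Hence
$$\alpha_1=(1-\eta)\alpha_0+\eta\,(\alpha_0*\delta_1)+f\omega$$
is a probability measure on $[0,\Delta+1]$. The number $\Lambda(x^r)$ is the $r$th derivative at $0$ of $\hat\alpha_0(s)\sum_{k>2D}u_ks^k$. So $U\hat\alpha_0-\hat\alpha_1$ vanishes to order $K$ at $0$.

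*Step 3: the heavy elements.* Let $\phi=(U\hat\alpha_0-\hat\alpha_1)/\hat g$. For an integer $j\ge1$ and $|z-j|\le1/2$, we have $|\hat g(z)|\ge e^{2\Delta\operatorname{Re}z}$. By (5),
$$|\phi(z)|\le3e^{\tau^2/16}e^{-(\Delta-1)(j-1/2)}.$$
These bounds sum over $j\geq 1$ to at most $e^{-\Delta/3}$. Define the entire function
$$Q(s)=\sum_{j\ge1}\frac1{2\pi\mathrm i}\oint_{|z-j|=1/2}\frac{\phi(z)}{\sin^K\pi z}\cdot\frac{\sin^K\pi s-\sin^K\pi z}{s-z}\,dz,$$
which is real on $\mathbb R$. By Cauchy's formula, the $j$th term agrees with $\phi$ to order $K$ at $j$, and vanishes to order $K$ at every other integer. Together with Step 2, this shows that $Q-\phi$ vanishes to order $K$ at every integer $j\ge0$.

On the contours, $|\sin\pi z|\ge1$. For $s=\sigma+\mathrm it$, the divided difference in the integrand is at most $\pi Ke^{\pi K(|t|+1/2)}$. For small $c_1$, it follows that
$$|Q(s)|\le\pi K\exp\Big(\frac{\pi K}2+\frac{\pi^2K^2}{\tau^2}-\frac\Delta3\Big)e^{\tau^2t^2/4}=o(1)\,e^{\tau^2t^2/4}.$$
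By Lemma A.3, $(U+Q)\hat g$ is the transform of a probability density $g_1\le3g/2$. Set
$$\mu_0=(\alpha_0+g)/2,\qquad\mu_1=(\alpha_1+g_1)/2.$$
Then $\Psi:=\hat\mu_1-U\hat\mu_0=\hat g(Q-\phi)/2$ vanishes to order $K$ at every integer $j\ge0$.

*Step 4: the errors.* Let $\nu_1$ be the centered Gaussian of variance $\varsigma^2=\beta^2\ell/16\ge\tau^2$. Use Lemma A.3 to define $\nu_0$ by $\hat\nu_0=U\hat\nu_1$. Conditions 1 and 2 of Lemma A.2 follow from Gaussian tail bounds and the properties of $g$. Since $U$ is periodic, the quantity in condition 3 equals
$$\int n^{-\theta j}|\Psi(j+\mathrm it)|\,e^{-\varsigma^2t^2/2}dt.$$

Condition 2 gives $\hat\mu_a(r)\le n^{\theta r}$ for $0\le r\le2J$. We also have $\hat\mu_a(r)\le1$ for $-1\le r\le0$. Thus $n^{-\theta j}|\Psi(j+s)|\le n$ for $|s|\le1$, and the Schwarz lemma improves this to $n|s|^K$. So the range $|t|\le\beta^{-1/2}$ contributes at most $2n\beta^{-K/2}=O(n^{-5})$.

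Outside that range, (5) bounds the integrand by $3e^{-\varsigma^2t^2/4}$. This contributes $O(n^{-\beta/64})=O(n^{-4})$. Condition 3 follows.

Finally,
$$\int e^{-x}d\bar\mu_0-\int e^{-x}d\bar\mu_1=\tfrac12\eta(1-e^{-1})\hat\alpha_0(-1)+o(1)\ge\eta/7.$$
By Lemma A.2, $n^{1-\theta}/4$ samples cannot achieve error $\varepsilon_0n$ with $\varepsilon_0=\eta/30$. ∎

### A.3 Bounds when the Errors Have a Worst-Case Component

We use the following interpolation bound here and in Section A.4.

**Lemma A.4.** *Let $f$ be the transform of a signed measure on $[-L,L]$ of total variation at most $W$. Let $z_0,\dots,z_k$ be equally spaced points spanning a segment of length $h$. Suppose these points and $z$ lie in the disc $|s|\le r$, and that $k\ge20Lr$. Then*
$$|f(z)|\le(4er/h)^k\max_j|f(z_j)|+We^{-k}.$$

*Proof.* The absolute values of the Lagrange basis polynomials at $z$ sum to at most $(2rk/h)^k2^k/k!\le(4er/h)^k$. On the disc, $|f^{(k+1)}|\le WL^{k+1}e^{Lr}$. By the Hermite–Genocchi formula, the interpolation error is at most $We^{Lr}(2Lr)^{k+1}/(k+1)!\le We^{-k}$. ∎

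Let $\Omega$ be the compact space of pairs $(d,x)\in[0,\ln\Gamma]\times[0,\infty]$, and write $u=x+d$.

**Claim A.5.** *For every $\Gamma$ and $\varepsilon$ there are $J\geq 1$ and $\eta>0$ with the following property. Let $\mu,\tilde\mu$ be measures on $\Omega$ of mass at most $1$, whose masses differ by at most $\eta$. Suppose that, for all integers $0\le j,k\le J$,*
$$\Big|\iint\big(e^{-j(\tilde u+d)}-e^{-j(u+\tilde d)}\big)e^{-k(u+\tilde u)}\,d\mu\,d\tilde\mu\Big|\le\eta.$$
*Then $|\int e^{-x}d\mu-\int e^{-x}d\tilde\mu|<\varepsilon/2$.*

*Proof.* If not, weak compactness gives measures that satisfy the hypotheses with $\eta=0$ for all $j,k$ and violate the conclusion. Consider the images of $\mu\otimes\tilde\mu$ under the two maps
$$(y_1,y_2)=(e^{-\tilde u-d},e^{-u-\tilde u})\qquad\text{and}\qquad(y_1,y_2)=(e^{-u-\tilde d},e^{-u-\tilde u}).$$
They have the same moments on $[0,1]^2$, so they are equal.

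Comparing the masses of $\{y_1>0\}$ shows that $\mu(x<\infty)=\tilde\mu(x<\infty)$. Call this number $w$. Integrating $y_2/y_1$ over $\{y_2>0\}$ gives $w\int e^{-x}d\mu=w\int e^{-x}d\tilde\mu$. If $w=0$, both integrals vanish. In either case they are equal, which is a contradiction. ∎

**Proof of Theorem 4.** Take $J$ from the claim and put $h=1/(100(\beta+2))$. Choose a constant $c_2>0$ with $c_2\ln(8eJ/h)\le0.1$, and let $\theta=c_2/(300J)$ and $N=n^{1-\theta}$. The *nodes* are $\lfloor c_2\ell\rfloor+1$ equally spaced points spanning $[-h,0]$.

Let $\mu$ place mass $p_ie^{-\lambda_i}$ at $(d,x)=(\ln(q_i/p_i),\ln(np_i))$, for each $i$ with $\lambda_i\le n^\theta$. Put $\Phi_j(s)=\int e^{jx+su}d\mu$.

At each node, and for $0\le j\le J$, the statistic $n^{\theta(j+s)}F_{j+1}(s)/N$ has mean $V(s)\Phi_j(s)+n^{-\omega(1)}$. Its standard deviation is $O(n^{-0.49+\theta(J+1)})$. So with probability $1-o(1)$, all these statistics are within $n^{-0.4}$ of $V(s)\Phi_j(s)$.

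The estimator picks any pair $(\tilde\mu,\tilde\nu)$ that fits them to this accuracy. Here $\tilde\mu$ has mass at most $1$ and is supported on $\Omega\cap\{x\le2\theta\ell\}$, and $\tilde\nu$ is a law on $[-\beta\ell,\beta\ell]$. It returns $S_{\rm obs}+n\int e^{-x}d\tilde\mu$.

Taking $j=s=0$ shows that the masses of $\mu$ and $\tilde\mu$ differ by $o(1)$. Let $G_j=\Phi_j\tilde\Phi_0-\tilde\Phi_j\Phi_0$. Then
$$VG_j=\tilde\Phi_0(V\Phi_j-\tilde V\tilde\Phi_j)-\tilde\Phi_j(V\Phi_0-\tilde V\tilde\Phi_0).$$
At the nodes, $V\ge n^{-0.01}$ and $\tilde\Phi_j\le n^{2J\theta}$, so $|G_j|\le n^{-0.3}$ there. Also, $G_j$ is the transform of a measure on $[0,5\theta\ell]$ of variation at most $2n^{2J\theta}$. Lemma A.4 therefore gives $G_j(s)=o(1)$ for $|s|\le2J$.

The double integral in Claim A.5 equals $G_j(-j-k)$, so the claim applies. Since $n\int e^{-x}d\mu=M(0)+o(1)$, the theorem follows. ∎

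### A.4 Bounds for Entropy and the Histogram

**Proof of Theorem 5(a).** Assume $\kappa\le1/4$ and $B\ge1$, and put $N=n^{1/2+\kappa}$.

Elements with $p_i<n^{-2}$ have total mass at most $1/n$, so none is sampled, with probability $1-o(1)$. Deleting them and renormalizing moves $\mu_{\mathcal P}$ by $O(\ell/n)$ and increases $B$ by less than $1$. We may therefore assume that all nonzero $p_i$ are at least $n^{-2}$.

Put $R=\lceil\sqrt{\ell/\ln\ell}\rceil$ and $K=\lfloor\kappa\ell/(8\ln\ell)\rfloor$. The hypothesis on $b$ gives
$$B=o(R),\qquad BR=o(K),\qquad B\ln\ell=o(K).$$
The *real nodes* are $K+1$ equally spaced points spanning $[0,\kappa/10]$. The *imaginary nodes* are the points $\mathrm it$ with $t\in\ell^{-21}\mathbb Z$ and $|t|\le\ell$.

*Step 1: the estimator.* Draw $\mathrm{Poi}(N)$ samples. Call an element heavy if it appears at least $\ell^6$ times, and light otherwise. By Chernoff bounds, with probability $1-o(1)$, every heavy element has $\tilde p_i:=N_i/N=(1\pm\ell^{-2})p_i$, and every light element has $\lambda_i\le2\ell^6$. Condition on such counts, which does not affect the $Z_i$.

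Let $w$ be the mass of the light elements. Let $\mu$ be the law of $\ln p_i$ conditioned on $i$ being light, and let $A=\hat\mu$. From $\mathrm{Poi}(N)$ fresh samples, compute
$$Y_1(s)=\frac1N\sum_{i\text{ light}}N_i\,\Pi(i)^s,\qquad Y_2(s)=\frac1{N^2}\sum_{i\text{ light}}N_i(N_i-1)\,\Pi(i)^{s-1}.$$
Their means are $wA(s)V(s)$ and $wA(s)V(s-1)$. For $0\le\operatorname{Re}s\le1$, their variances are $O(b^2\ell^6/N)$ and $O(b^2\ell^{12}n/N^2)$. So with probability $1-o(1)$, both are within $n^{-3\kappa/4}$ of their means at every node.

Let $\tilde w=Y_1(0)$. If $\tilde w\le\ell^{-2}$, take any law $\tilde\mu$ on $[-2\ell,0]$. Otherwise, choose laws $\tilde\mu$ on $[-2\ell,0]$ and $\tilde\nu$ on $[-B,B]$, with transforms $\tilde A$ and $\tilde V$, such that at every node
$$|Y_1(s)/\tilde w-\tilde A(s)\tilde V(s)|\le n^{-\kappa/2},\qquad|Y_2(s)/\tilde w-\tilde A(s)\tilde V(s-1)|\le n^{-\kappa/2}.$$
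The true pair qualifies. Output the normalization of $\tilde w\tilde\mu+\sum_{i\text{ heavy}}\tilde p_i\delta_{\ln\tilde p_i}$.

All these measures live on an interval of length $O(\ell)$, so the error is at most $\tilde w\,d_W(\mu,\tilde\mu)+o(1)$. It remains to prove $d_W(\mu,\tilde\mu)=o(1)$ when $\tilde w>\ell^{-2}$.

*Step 2: the ratio $\tilde V/V$ is nearly periodic.* Let $G(s)=V(s)\tilde V(s-1)-\tilde V(s)V(s-1)$. Cross-multiplying the two fits gives $|A(s)G(s)|\le4bn^{-\kappa/2}$ at the real nodes. There $A(s)\ge n^{-\kappa/5}$, so $|G(s)|\le n^{-\kappa/4}$. By Lemma A.4,
$$|G(s)|\le\ell^Kn^{-\kappa/4}+2be^{-K}\le e^{-K/2}\qquad(|s|\le2R).$$
For real $s$ in this range, $V(s)$ and $\tilde V(s)$ are both $e^{\pm o(K)}$. Dividing by $V(s)V(s-1)$ and telescoping gives
$$\Big|\frac{\tilde V(s+j)}{V(s+j)}-\frac{\tilde V(s)}{V(s)}\Big|\le e^{-K/3}\qquad(0\le s\le1,\ \ j=0,\dots,R).\tag6$$
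In particular, $\tilde V(j)/V(j)=1+O(e^{-K/3})$ for these $j$.

*Step 3: the ratio is nearly constant.* Fix a constant $T\ge1$. The derivatives of $\ln V$ and $\ln\tilde V$ are nondecreasing on $\mathbb R$ and lie in $[-B,B]$. Since $B=o(R)$, there is an integer $j\in[0,R-1]$ such that both derivatives vary by $o(1)$ on $[j-4T,j+4T]$.

Let $m=(\ln V)'(j)$. Then $e^{-ms}V(j+s)/V(j)=\mathbb Ee^{sX}$ for a random variable $X$ with $\mathbb Ee^{\pm4TX}=1+o(1)$. For complex $|s|\le2T$, it follows that
$$|\mathbb Ee^{sX}-1|\le\mathbb E(e^{2T|X|}-1)\le(2\,\mathbb E\cosh(4TX)-2)^{1/2}=o(1).$$
The same holds for $\tilde V$, with $\tilde m=(\ln\tilde V)'(j)$. So on this disc the function
$$U(s)=\frac{\tilde V(j+s)V(j)}{V(j+s)\tilde V(j)}$$
is analytic and equals $e^{(\tilde m-m)s}(1+o(1))$. By (6), $U(1)=1+o(1)$, so $\tilde m-m=o(1)$. Thus $U=1+o(1)$ on the disc, and $U(0)=1$.

Now consider $V(j+s)\tilde V(j)\,(\tilde V(s)-U(s)V(s))$. It is the transform of a measure on $[-2B,2B]$ of variation $e^{o(K)}$. By (6), its absolute value is at most $e^{-K/4}$ on $[0,1]$. Apply Lemma A.4 with $k=\lfloor K/(8\ln(8eT))\rfloor$. Since $|V(j+s)\tilde V(j)|\ge e^{-o(K)}$ on the disc, we obtain
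$$|\tilde V(s)-U(s)V(s)|\le e^{-\Omega(K)}\qquad(|s|\le2T).\tag7$$

*Step 4: deconvolution.* Let $f(t)=A(\mathrm it)-U(\mathrm it)\tilde A(\mathrm it)$. By the first fit and (7), $|f(t)V(\mathrm it)|\le e^{-\Omega(K)}$ at the imaginary nodes in the disc.

Apply Lemma A.4 to $V$, with $z=0$ and any $\lceil40BT\rceil+1$ consecutive such nodes. Since $V(0)=1$, one of these nodes has $|V|\ge e^{-O(B\ln\ell)}=e^{-o(K)}$. So every $t\in[-T,T]$ is within $\ell^{-20}$ of a point where $|f|\le e^{-\Omega(K)}$.

On $[-3T/2,3T/2]$ we have $f^{(r)}=O(\ell^r)$ for $r\le3$. Hence $f=O(\ell^{-19})$ on $[-T,T]$. Finite differences with step $\ell^{-4}$ then show that $f'$ and $f''$ are $o(1)$ there. Also $f(0)=0$.

Let $\varphi$ be a probability density with first absolute moment $O(1/T)$, whose Fourier transform is smooth and supported in $[-T,T]$. Then
$$d_W(\mu,\tilde\mu)\le O(1/T)+\|H\|_1,$$
where $H$ is the difference of the distribution functions of $\mu*\varphi$ and $\tilde\mu*\varphi$. Up to a constant of modulus one, the Fourier transform of $H$ is
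$$\tilde A(\mathrm it)\cdot\hat\varphi(\mathrm it)\frac{U(\mathrm it)-1}t+\hat\varphi(\mathrm it)\frac{f(t)}t.$$

The functions $\hat\varphi(\mathrm it)(U(\mathrm it)-1)/t$ and $\hat\varphi(\mathrm it)f(t)/t$ are supported in $[-T,T]$. They are $o(1)$, and so are their derivatives. By Cauchy–Schwarz and Plancherel, they are Fourier transforms of functions with $L^1$ norm $o(1)$. The factor $\tilde A$ corresponds to convolution with a probability measure, which does not increase that norm. Thus $\|H\|_1=o(1)$.

The estimator does not depend on $T$, and $T$ is arbitrary. This completes the proof. ∎

**Proof of Theorem 5(b).** We start from the classical perturbation of the lognormal law that preserves its integer moments (Heyde, 1963). We then shorten the range of the errors by Gauss quadrature.

We may take $B=\gamma\sqrt{\ell/\ln\ell}$. Fix any $\theta\in(0,1/2]$, and let $g$ and $\tau$ be as in Section A.2. Put
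$$\varsigma=\gamma/10,\qquad\eta=\tfrac14e^{-4\pi^2/\varsigma^2},\qquad U(s)=1+\eta\sin2\pi s.$$
Then $|U(\sigma+\mathrm it)-1|\le\frac14e^{\varsigma^2t^2/4}$, and $\tau\ge\varsigma$ for large $n$.

Let $\mu_0=g$, and let $\omega_1$ be the centered Gaussian of variance $\varsigma^2$. Lemma A.3 defines laws $\mu_1$ and $\omega_0$ by $\hat\mu_1=U\hat g$ and $\hat\omega_0=U\hat\omega_1$. The means of $\bar\mu_0$ and $\bar\mu_1$ differ by $U'(0)+o(1)=2\pi\eta+o(1)$.

Let $k=\lceil5\ell/\ln\ell\rceil$, and let $\nu_a$ be the $k$-point Gauss quadrature of $\omega_a$. This is a probability measure whose moments agree with those of $\omega_a$ up to order $2k-1$. Let $y$ be one of its atoms, and let $P$ be the corresponding Lagrange basis polynomial. Then
$$|y|=\frac{|\int xP^2d\omega_a|}{\int P^2d\omega_a}\le\frac{\|xP\|_{L^2(\omega_a)}}{\|P\|_{L^2(\omega_a)}}\le\sqrt3\cdot2\varsigma\sqrt k\le B-1.$$
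Here we used $\omega_1/2\le\omega_a\le3\omega_1/2$ and the three-term recurrence for Hermite polynomials. So conditions 1 and 2 of Lemma A.2 hold.

The $2k$th moments of $\nu_a$ and $\omega_a$ are at most $(12\varsigma^2k)^k$. Taylor's theorem gives
$$|\hat\nu_a(\mathrm it)-\hat\omega_a(\mathrm it)|\le2(23\varsigma^2t^2/k)^k.$$
With $\omega_a$ in place of $\nu_a$, the integrand in condition 3 vanishes identically, because $U$ is periodic. Also $n^{-\theta j}|\hat g(j+\mathrm it)|\le e^{-\tau^2t^2/2}$. So the quantity in condition 3 is at most
$$6\int e^{-\tau^2t^2/4}\Big(\frac{23\varsigma^2t^2}k\Big)^kdt=O\Big(\Big(\frac{184\varsigma^2}{\tau^2}\Big)^k\Big)=n^{-5+o(1)}.$$

By Lemma A.2, $n^{1-\theta}/4$ samples cannot estimate the entropy within $\varepsilon=\eta$. This $\varepsilon$ depends only on $\gamma$, and $\theta$ can be taken arbitrarily small. ∎
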